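# Farthest-point residual trees on arbitrary scattered data: sharp packing bounds and nearly optimal sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A farthest-point tree picks a point of a node, finds the point of the node farthest from it, and cuts at the median in that direction. We analyse this rule for arbitrarily distributed data. For $N$ points in $\mathbb R^d$ with $d$ fixed, a ball of radius $r$ meets $\mathcal O(\log^dN)$ nodes of diameter at least $r$, and the exponent $d$ is sharp. Consequently a residual tree with best uniform fits from a fixed linear space, such as polynomials, reaches any tolerance on the data with $\mathcal O(\log^dN)$ times as many nodes as the best cover by overlapping balls has patches. For data on a compact $d$-dimensional $C^1$ manifold and $p<d$, the $p$-th mean of the node diameters at depth $t$ is $\mathcal O(2^{-t/d})$. This is the optimal order, and the constant involves neither the distribution nor the ambient dimension. For quasi-uniform data in a convex body, all cells with enough points have bounded aspect ratio, which gives optimal uniform convergence for polynomial least squares.

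## 1. Introduction

Tree decompositions turn a large scattered data approximation problem into many small ones. The sparse residual tree of Xu and Luo [1] fits the inherited residual at each node and then splits the node by a hyperplane. The normal joins a point $x_a$ to the point $x_b$ farthest from it, and the position is the median or a nearby percentile. The same splitting has long been used for ball trees and metric trees [2, 3, 4]. It takes linear time per node and gives logarithmic depth for every data set.

Logarithmic depth says nothing about the quality of the cells. The error estimates in [1] contain constants that depend on the geometry of the leaf, and the number of nodes needed for a given accuracy is not estimated. Median cuts can produce arbitrarily thin cells in arbitrary directions. This raises three questions:

- Is the tree sparse wherever the target function allows it, however the data are distributed?
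- Do the cells shrink at the rate given by the intrinsic dimension of the data?
- For well distributed data, can repeated oblique cuts make the cells degenerate?

We answer all three through a *packing bound*. For $N$ points in $\mathbb R^d$, a ball of radius $r$ meets at most $C\log^dN$ nodes of diameter at least $r$, and at most $C\log^{d-1}N$ of these are pairwise disjoint (Theorem 4.1). Both exponents are attained (Theorem 5.1).

For the first question, suppose that $J$ balls cover the data and that the target can be fitted to tolerance $\varepsilon$ on each doubled ball. A residual tree using the same fixed linear space then stops with $\mathcal O(J\log^dN)$ nodes, without knowing the balls (Theorem 4.3). For the second, on a compact $d$-dimensional $C^1$ manifold the $p$-th mean of the diameters at depth $t$ is $\mathcal O(2^{-t/d})$ for $p<d$, with no logarithmic loss (Theorem 4.2). For the third, cells with enough points never degenerate when the data are quasi-uniform in a convex body (Theorem 4.5). The packing bound also gives a polylogarithmic worst-case bound for approximate nearest neighbor search in fixed dimension (Theorem 4.6).

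The closest earlier result is due to Dickerson, Duncan and Goodrich [5]. They proved a polylogarithmic packing bound for $k$-d trees cut on the longest side. Our count of thin directions is an oblique counterpart of their argument, which works with the $d$ fixed coordinate axes. Constant packing bounds are known for trees whose cuts are designed to produce them [6, 7, 8].

Random projection trees halve diameters every $\mathcal O(d\log d)$ levels on sets of doubling dimension $d$ [9] and satisfy a packing bound [10]. Principal direction and two-means trees reduce average diameters at a rate governed by a covariance dimension [11]. These results cover other classes of sets and do not give the exact exponent $1/d$.

Near-best tree approximation [12] compares with subtrees of one master tree, whereas we compare with arbitrary covers by balls. Shape regularity is classical for longest-edge bisection of triangles [13], and for regression trees it can be imposed as a constraint on the splits [14]. To our knowledge, the bounds below are new for farthest-point splitting.

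Our results concern the splitting rule of [1], with $x_b$ sought in the whole node rather than in a subsample. The local fits come from a fixed linear space, so the rescaled Gaussian refinements of [1] are not analysed.

Section 2 collects notation and tools, and section 3 defines the trees. Section 4 contains the theory. Section 5 gives examples showing its sharpness, and section 6 concludes.

## 2. Notation and Preliminaries

Throughout, $X\subset\mathbb R^n$ is a set of $N\ge2$ points and $f:X\to\mathbb R$. We write $B(z,r)$ for a closed Euclidean ball of radius $r>0$, and $aB$ for the concentric ball of radius $ar$. A *flat* is an affine subspace. An *antichain* is a set of tree nodes none of which descends from another.

**Definition 2.1.** A set $Y\subset\mathbb R^n$ is *$(d,\delta)$-flat* if there is a $d$-dimensional subspace $V$, with orthogonal projection $\pi$, such that
$$|(I-\pi)(x-y)|\le\delta|x-y|\qquad\text{for all }x,y\in Y.$$

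Every subset of $\mathbb R^d$ is $(d,0)$-flat. A compact $d$-dimensional $C^1$ submanifold is locally a graph with small gradient. So for each $\delta>0$ there is $r_0>0$ such that all its subsets of diameter less than $r_0$ are $(d,\delta)$-flat.

For a compact set $K$, let $\nu_j(K)$ be the largest $j$-volume of a parallelepiped spanned by $x_1-x_0,\dots,x_j-x_0$ with all $x_i\in K$. It increases with $K$, and $\nu_1(K)=\operatorname{diam}K$.

**Lemma 2.1.** *If $\operatorname{diam}K\le1$ and $\nu_j(K)>0$, then $\operatorname{conv}K$ contains a $j$-dimensional ball of radius $\nu_j(K)/(j+1)$. Moreover $K$ lies within distance $\nu_{j+1}(K)/\nu_j(K)$ of a $j$-flat.*

*Proof.* Take a maximizing simplex. The parallelepiped of each facet has volume at most $1$, so every altitude is at least $\nu_j(K)$. The distance from the centroid to a facet is the altitude divided by $j+1$. Finally, a point of $K$ at distance $a$ from the affine hull of the simplex gives $\nu_{j+1}(K)\ge a\nu_j(K)$. ∎

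Besides the minimax theorem, we use three classical results.

- *Helly:* compact convex sets in $\mathbb R^d$ have a common point if every $d+1$ of them do.
- *Kirszbraun:* a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- *Besicovitch:* if each point of a finite set in $\mathbb R^d$ is the center of a given ball, then some of these balls cover the set with overlap at most $C(d)$.

## 3. Farthest-point residual tree

### 3.1. Splitting

Each node $v$ carries a nonempty set $X_v\subset X$ of diameter $D_v$, and the root carries $X$. An internal node has an affine function $\lambda_v$ with unit gradient $u_v$. Its two children partition $X_v$, with $\lambda_v\le0$ on one and $\lambda_v\ge0$ on the other. Points on the hyperplane may go to either child.

Given a closed convex domain $\Omega\supset X$, the *cell* $\Omega_v$ is the intersection of $\Omega$ with the closed half-spaces on the path to $v$. We take $\Omega=\mathbb R^n$ unless stated otherwise. The depth of the tree is $L$.

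**Definition 3.1.** For $0<\eta\le1$, the tree is *$\eta$-wide* if every internal node satisfies
$$\max_{X_v}\lambda_v-\min_{X_v}\lambda_v\ge\eta D_v.$$
It is *balanced* if each child receives at least a third of the points of its parent.

In a *farthest-point tree*, $x_a\in X_v$ is arbitrary, $x_b\in X_v$ is farthest from $x_a$, and $u_v$ is parallel to $x_b-x_a$. Since $|x_b-x_a|\ge D_v/2$, the tree is $\frac12$-wide wherever the cuts are placed. In particular $x_a$ may depend on the residual, as it does in [1].

Median cuts are balanced, and so are the random percentile cuts of [1] after suitable rounding. A balanced tree has $L\le\log_{3/2}N$. Our bounds are deterministic, so they hold for every tree of a random forest.

### 3.2. Refinement and termination

Fix a finite-dimensional linear space $\mathcal P$ of functions that contains the constants. At node $v$, add the element of $\mathcal P$ that best fits the inherited residual on $X_v$. By linearity, the sum along the path to $v$ is a best fit to $f$ on $X_v$. For uniform fits and least squares fits, the errors on a set $S$ are
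$$E(S)=\min_{P\in\mathcal P}\max_{S}|f-P|,\qquad E_2(S)=\min_{P\in\mathcal P}\sum_{S}|f-P|^2 .$$
Given $\varepsilon>0$, we call $S$ *resolved* if $E(S)\le\varepsilon$. Singletons are resolved, and so are subsets of resolved sets. The *residual tree* uses uniform fits and splits exactly the unresolved nodes.

Our benchmark $J_\varepsilon$ is the least number of balls $B_1,\dots,B_J$ that cover $X$ and have every $X\cap2B_i$ resolved. Their centers and radii are free. Thus $J_\varepsilon$ counts the patches of an ideally chosen partition of unity method with a fixed relative overlap.

## 4. Theory

### 4.1. Packing properties

**Lemma 4.1.** *For $d\ge1$ and $0<\eta\le1$ there are $\tau,C>0$, depending only on $d$ and $\eta$, with the following property. Consider a rooted tree of depth at most $L$ with at most two children per node. Let each node carry a compact set $K_v\subset\mathbb R^n$ contained in the set of its parent. Suppose that:*

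1. *the set of the root has diameter at most $1$ and lies within $\tau$ of a $d$-flat;*
2. *$\operatorname{diam}K_v\ge\eta$ for every $v$;*
3. *if $v$ has two children, then some affine function with unit gradient has oscillation at least $\eta$ on $K_v$, is nonnegative on the set of one child, and is nonpositive on the set of the other.*

*Then the tree has at most $C(L+1)^{d-1}$ leaves.*

*Proof.* Put $\delta_1=\eta$ and, recursively,
$$\rho_j=\frac{\delta_j}{j+1},\qquad \tau_j=\frac{\eta\rho_j}{32},\qquad \delta_{j+1}=\delta_j\tau_j .$$
Let $\tau=\tau_d$. The *rank* of $v$ is the largest $j\le d$ with $\nu_j(K_v)\ge\delta_j$. It is at least $1$ and does not increase down the tree.

Fix a node $w$ of rank $j$. Let $\mathcal C$ consist of $w$ and its descendants of rank $j$. The set $K_w$, and hence its convex hull, lies within $\tau_j$ of a $j$-flat $A$. This follows from Lemma 2.1 if $j<d$, and from assumption 1 if $j=d$. For $v\in\mathcal C$, Lemma 2.1 also gives a $j$-dimensional ball in $\operatorname{conv}K_v$ with radius $\rho_j$ and center $c_v$.

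Let $v,v'\in\mathcal C$ be incomparable. Let $\lambda$, with gradient $u$, be the function at their last common ancestor. Write $y_A$ and $y_\perp$ for the components of a vector $y$ parallel and normal to $A$. Assumption 3 gives $\eta\le|u_A|+2\tau_j$, so $|u_A|\ge\eta/2$.

If $e$ is a unit vector parallel to the ball of $v$, both points $c_v\pm\rho_je$ lie within $\tau_j$ of $A$. Hence $|e_\perp|\le\tau_j/\rho_j=\eta/32$. The map $e\mapsto e_A$ is therefore injective on the $j$-dimensional direction space of the ball, and so it is onto the direction space of $A$. Choose $e$ so that $e_A$ is a positive multiple of $u_A$. Then
$$u\cdot e\ge\frac\eta2\sqrt{1-(\eta/32)^2}-\frac\eta{32}\ge\frac\eta4 .$$
Since $\lambda$ does not change sign on the ball, $|\lambda(c_v)|\ge\eta\rho_j/4=8\tau_j$. The same holds for $c_{v'}$, with the opposite sign. Thus $|c_v-c_{v'}|\ge16\tau_j$, and the projections of the two centers onto $A$ are at least $14\tau_j$ apart.

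All these projections lie in a subset of $A$ of diameter at most $1$. Comparing volumes, every antichain in $\mathcal C$ has at most $M_j=\tau_j^{-j}$ elements. Hence $\#\mathcal C\le M_j(L+1)$, and at most $2M_j(L+1)$ children of nodes in $\mathcal C$ have smaller rank.

Let $a_j$ be the largest number of leaves at or below a node of rank at most $j$. We have shown that
$$a_1\le M_1,\qquad a_j\le M_j+2M_j(L+1)a_{j-1}.$$
Therefore $a_d\le(L+1)^{d-1}\prod_{j\le d}3M_j$. ∎

**Theorem 4.1.** *There are $\delta_0,C>0$, depending only on $d$ and $\eta$, such that the following holds for every $\eta$-wide tree on a $(d,\delta_0)$-flat set $X$, in particular on any $X\subset\mathbb R^d$. For a ball $B$ of radius $r$, let*
$$\mathcal T_B=\{v:\ X_v\cap B\ne\emptyset,\ D_v\ge r\}.$$
*Then every antichain in $\mathcal T_B$ has at most $C(L+1)^{d-1}$ nodes, and $\#\mathcal T_B\le C(L+1)^d$.*

*Proof.* The family $\mathcal T_B$ is closed under taking ancestors. Its nodes may be much larger than $B$, so we keep only the initial parts of their chords:
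$$K_v=\{x+a(y-x):\ x\in X_v\cap B,\ y\in X_v,\ 0\le a\le1,\ a|y-x|\le r\}.$$
These sets decrease down the tree and lie in $2B\cap\operatorname{conv}X_v$. In particular, each cut separates the sets of its two children.

Fixing $x$ and taking $a=r/D_v$ shows that $K_v$ contains a copy of $X_v$ scaled by $r/D_v$. So $\operatorname{diam}K_v\ge r$, and $\lambda_v$ has oscillation at least $\eta r$ on $K_v$.

Fix $x_0\in X\cap B$. By flatness, every point of $K_v$ lies within $2\delta_0r+\delta_0r$ of $x_0+V$. After scaling by $1/(4r)$, Lemma 4.1 applies with $\eta/4$ in place of $\eta$, provided $\delta_0$ is small. It bounds the number of leaves of $\mathcal T_B$, and both assertions follow. ∎

On a curved manifold the large nodes are not flat. The next lemma counts them without reference to any dimension.

**Lemma 4.2.** *Suppose that $X$ is covered by $M$ sets of diameter less than $\eta r_0/2$. Then an $\eta$-wide tree has at most $(t+1)^M$ nodes of depth $t$ with $D_v\ge r_0$.*

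*Proof.* An internal node with $D_v\ge r_0$ contains a point where $|\lambda_v|\ge\eta r_0/2$. A covering set containing this point lies strictly on one side of the cut, so one child misses it. Mark that child. Each step to a marked child reduces the number of covering sets that the node meets. A path through such nodes therefore takes fewer than $M$ marked steps, and it is determined by their positions. ∎

### 4.2. Decay of the diameters

**Theorem 4.2.** *Let $0<p<d$. There is $\delta_*=\delta_*(d,\eta,p)>0$ with the following property. Suppose that every subset of $X$ of diameter less than $r_0$ is $(d,\delta_*)$-flat, and that $X$ is covered by $M$ sets of diameter less than $\eta r_0/2$. Then every $\eta$-wide tree satisfies*
$$\sum_{\operatorname{depth}v=t}D_v^p\le C\,2^{t(1-p/d)}(\operatorname{diam}X)^p\qquad(t\ge0),$$
*where $C$ depends only on $d,\eta,p$ and $M$.*

For $X\subset\mathbb R^d$ one can take $M=1$. For $X$ on a compact $C^1$ manifold, $r_0$ and $M$ can be chosen from the manifold alone.

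*Proof.* Put $\alpha=1-p/d$ and normalize $\operatorname{diam}X=1$. In Steps 1–3 we assume that $X$ itself is $(d,\delta)$-flat, with $\delta\le\min(\delta_0,\eta/2)$ to be reduced later. Call a node $w$ *thin* if $\pi X_w$ lies within $\theta D_w$ of a $(d-1)$-flat in $V$. The number $\theta\in(0,1)$ is chosen in Step 1.

*Step 1: thin nodes shrink faster than required.* Let $w$ be thin with $D_w>0$, and rescale so that $D_w=1$. The projection $\pi$ shrinks distances in $X$ by at most a factor $2$. So for $\theta\le r\le1$, the set $X_w$ is covered by $Cr^{1-d}$ balls of radius $r$.

Apply Theorem 4.1 to the first $t$ levels below $w$. At most $Ar^{1-d}$ nodes on the last of these levels have diameter at least $r$, where $A=C(t+1)^{d-1}\geq1$. Fix $d'$ with $\max(p,d-1)<d'<d$. Summing over that level,
$$\sum_vD_v^p\le2^t\theta^p+\int_0^1pr^{p-1}\min(2^t,Ar^{-d'})\,dr\le2^t\theta^p+C(t+1)^{d-1}2^{t(1-p/d')}.$$
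Since $1-p/d'<\alpha$, we can choose first $t=t_0\geq1$ and then $\theta$ so that the right side is at most $\frac122^{\alpha t_0}$. Neither choice depends on $\delta$. Thus, for every thin $w$,
$$\sum_{v\text{ lying }t_0\text{ levels below }w}D_v^p\le\tfrac12\,2^{\alpha t_0}D_w^p. \tag{1}$$

*Step 2: the other nodes occupy volume.* The map $\pi x\mapsto(I-\pi)x$ is $2\delta$-Lipschitz on $\pi X$. Extend it to a $2\delta$-Lipschitz map $g:V\to V^\perp$. Let $U_w$ be the set of $y\in\operatorname{conv}\pi X$ such that $y+g(y)$ strictly satisfies all inequalities on the path to $w$. For nodes of equal depth these sets are disjoint, and their total $d$-volume is at most $C(d)$.

If $w$ is not thin, choose $x_0,\dots,x_d\in X_w$ so that each $\pi x_i$ is farther than $\theta D_w$ from the affine hull of its predecessors. By Lemma 2.1, the simplex $\Sigma$ with vertices $\pi x_i$ contains a ball of radius $\rho=\theta^dD_w/(d+1)$.

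Let $\lambda$ be a cut on the path to $w$, with gradient $u$, oriented so that $\lambda\ge0$ on $X_w$. Wideness and flatness give $|\pi u|\ge\eta-\delta\ge\eta/2$. On $\Sigma$, the affine function
$$\tilde\lambda(y)=\lambda(x_0)+\pi u\cdot(y-\pi x_0)$$
differs from $\lambda(y+g(y))$ by at most $2\delta D_w$. Hence $\tilde\lambda\ge-2\delta D_w$ at the vertices, and so on all of $\Sigma$. On the concentric ball of radius $\rho/2$ it follows that
$$\lambda(y+g(y))\ge\eta\rho/4-4\delta D_w .$$
This is positive once $\delta<\eta\theta^d/(16(d+1))$, and this condition fixes $\delta_*$. So $U_w$ has volume at least $cD_w^d$. By Hölder's inequality, the nodes of depth $t$ that are not thin satisfy
$$\sum_wD_w^p\le2^{\alpha t}\Big(\sum_wD_w^d\Big)^{p/d}\le C\,2^{\alpha t}. \tag{2}$$

*Step 3: the flat case.* Let $b_t=2^{-\alpha t}\sum_{\operatorname{depth}v=t}D_v^p$. A node $w$ has at most $2^{t_0}$ descendants $t_0$ levels below it, each of diameter at most $D_w$. So (1) and (2) give $b_{t+t_0}\le b_t/2+C$. Since $b_t\le2^{t_0}$ for $t<t_0$, the sequence is bounded.

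*Step 4: the general case.* A node either has $D_v\ge r_0$ or lies at or below a first node of diameter less than $r_0$. By Lemma 4.2, there are at most $2(j+1)^M$ such first nodes at depth $j$. Step 3 applies to each of their subtrees. The sum in the theorem is therefore at most
$$(t+1)^M+C\sum_{j\le t}(j+1)^M2^{\alpha(t-j)}\le C'2^{\alpha t}.\qquad∎$$

With median cuts and $2^t\le N$, a node of depth $t$ has at most $2N2^{-t}$ points. Writing $v_t(x)$ for the node of depth $t$ that contains $x$, we obtain
$$\Big(\frac1N\sum_{x\in X}D_{v_t(x)}^p\Big)^{1/p}\le C\,2^{-t/d}\operatorname{diam}X,\qquad p<d. \tag{3}$$
No partition of a fine grid in $[0,1]^d$ into $2^t$ parts has a better order. For $p>d$ the bound fails, since a single outlier keeps one node large at every depth $t\le\log_2N-1$.

### 4.3. Sparsity and insufficient data

**Theorem 4.3.** *Let the tree be $\eta$-wide, and let $X\subset\mathbb R^d$ or, more generally, let $X$ be $(d,\delta_0)$-flat. Then, with $C=C(d,\eta)$:*

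*(i) The residual tree has at most $CJ_\varepsilon(L+1)^d$ nodes. If it is balanced, this is $\mathcal O(J_\varepsilon\log^dN)$.*

*(ii) Suppose that the tree is grown down to singletons and uses least squares fits. For any balls $B_1,\dots,B_J$ covering $X$, it has a pruning with at most $CJ(L+1)^d$ nodes and total squared error at most $\sum_iE_2(X\cap2B_i)$.*

*Proof.* Suppose that $X_v$ is contained in none of the balls $2B_i$. It meets some $B_i$ and has a point outside $2B_i$, so $v\in\mathcal T_{B_i}$. By Theorem 4.1 there are at most $CJ(L+1)^d$ such nodes.

For (i), take the balls defining $J_\varepsilon$. An internal node is unresolved, so it is of this kind.

For (ii), stop each path at its first node contained in some $2B_i$, and assign that node to one such $i$. The leaves assigned to $i$ are disjoint subsets of $X\cap2B_i$. The best fit on that patch is a competitor on each of them, so their squared errors sum to at most $E_2(X\cap2B_i)$. ∎

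For example, let $\mathcal P$ be the polynomials of degree less than $k$, and let $f$ be the restriction of a function in the unit ball of the Hölder space $C^s$, $s\le k$. Taylor's theorem bounds $J_\varepsilon$ by the number of balls of radius $c\varepsilon^{1/s}$ needed to cover $X$. Part (i) is stronger than this rate, because it also profits from every region where $f$ is simpler.

**Remark 4.1.** Under the hypotheses of Theorem 4.2, apply the theorem below each first node of diameter less than $r_0$ and use Lemma 4.2. Both parts then hold with $(L+1)^{d+M+1}$ in place of $(L+1)^d$, in any ambient dimension.

As in [1], one may also stop at unresolved nodes with at most $m$ points and *report* them as short of data. Call $x\in X$ *$m'$-oversampled* if some ball $B$ centered at $x$ contains at least $m'$ data points and $X\cap2B$ is resolved. Reports at such points are rare when $m'\gg m(L+1)^{d-1}$.

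**Corollary 4.1.** *For an $\eta$-wide tree on $X\subset\mathbb R^d$, at most $C(d,\eta)(L+1)^{d-1}Nm/m'$ of the $m'$-oversampled points lie in reported leaves.*

*Proof.* By Besicovitch's theorem, at most $C(d)N/m'$ of the defining balls cover all oversampled points. A reported leaf that meets such a ball $B$ is not contained in $2B$, so it belongs to $\mathcal T_B$. The leaves form an antichain, and each reported leaf has at most $m$ points. Apply Theorem 4.1. ∎

### 4.4. Shape regularity and error estimates

We now suppose that each cut stays away from both ends of the node. A single inequality per cut then prevents degeneration, however many cuts are made.

**Lemma 4.3.** *Let $Y_0\supset\dots\supset Y_t$ be nonempty compact subsets of $\Omega\subset\mathbb R^d$, with $R_i=\operatorname{diam}Y_{i-1}>0$ for $1\le i\le t$. Let $\lambda_1,\dots,\lambda_t$ be affine functions with unit gradients such that, for some $0<\eta\le1$,*
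$$\lambda_i\ge0\text{ on }Y_i,\qquad\max_{Y_i}\lambda_i\ge\eta R_i .$$
*Suppose either that $\Omega=\mathbb R^d$, in which case put $c_0=1$, or that $Y_0=\Omega$ is convex and contains a ball of radius $c_0R_1$. Put $c=c_0(\eta/3)^{d+1}$. Then for every $x\in Y_t$ and $0<r\le R_t$, the set $\Omega\cap\bigcap_i\{\lambda_i\ge0\}$ contains a ball of radius $cr$ centered in $B(x,r)$.*

*Proof.* Let $\mathcal A$ be the family of affine functions with unit gradient that are nonnegative on $\Omega$. It is empty if $\Omega=\mathbb R^d$. For a convex combination $\lambda$ of members of $\mathcal A\cup\{\lambda_1,\dots,\lambda_t\}$, put
$$\mu_R(\lambda)=\frac1R\max_{B(x,R)}\lambda=\frac{\lambda(x)}R+|\nabla\lambda| .$$
Since $\lambda(x)\ge0$, this quantity does not decrease when $R$ decreases.

We claim that $\mu_{R_i}(\lambda)\ge c_j:=c_0(\eta/3)^j$ whenever $\lambda$ involves at most $j$ of the cuts, all with index at most $i$. For $j=0$, evaluate $\lambda$ at the center of the ball inscribed in $\Omega$.

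For $j\ge1$, we may assume by monotonicity that $\lambda_i$ is the last cut involved. Write $\lambda=a\lambda_i+(1-a)\lambda'$, where $\lambda'$ involves at most $j-1$ earlier cuts. The case $a=1$ is trivial. The point of $Y_i$ that maximizes $\lambda_i$ lies in $B(x,R_i)$, and $\lambda'\ge0$ there. Hence
$$\mu_{R_i}(\lambda)\ge a\eta .$$
On the other hand, $\lambda_i(x)\ge0$, the triangle inequality and the induction hypothesis give
$$\mu_{R_i}(\lambda)\ge(1-a)c_{j-1}-a\ge c_{j-1}-2a .$$
Use the first bound if $a\ge c_{j-1}/3$ and the second otherwise. This proves the claim.

Now take any $d+1$ of the functions. Each of their convex combinations reaches the value $cr$ on $B(x,r)$. By the minimax theorem, there is a point of $B(x,r)$ where all $d+1$ of them are at least $cr$. By Helly's theorem, one point works for the whole family. It is the center of the required ball. ∎

The first consequence is that the logarithms in Theorem 4.3 come only from the position of the cuts.

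**Theorem 4.4.** *Let $X\subset\mathbb R^d$, and cut each node of a farthest-point tree along the perpendicular bisector of $x_a$ and $x_b$. Then the residual tree has at most $C(d)J_\varepsilon$ nodes. Its depth need not be logarithmic.*

*Proof.* Lemma 4.3 applies to the data sets along any path, with $\eta=1/4$. Let $v$ be a leaf other than the root. It contains a point of one of the balls $B_i$ defining $J_\varepsilon$, of radius $r_i$ say. Its parent is unresolved, so the diameter of the parent exceeds $r_i$. Thus $\Omega_v$ contains a ball of radius $cr_i$ inside $3B_i$. The leaf cells have disjoint interiors, so at most $(3/c)^d$ leaves are assigned to each $B_i$. ∎

For quasi-uniform data, balanced cuts satisfy the hypothesis of Lemma 4.3 automatically. Let $h=\max_{y\in\Omega}\min_{x\in X}|y-x|$ be the fill distance, and let $q$ be the least distance between two points of $X$. Convexity of $\Omega$ gives $q\le2h$.

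**Theorem 4.5.** *Let $\Omega\subset\mathbb R^d$ be a convex body containing a ball of radius $c_0\operatorname{diam}\Omega$, and suppose $h\le\gamma q$. Let the tree be $\eta$-wide and balanced, and let $\mathcal P$ be the polynomials of degree less than $k$. There are $c,C,m_0>0$, depending only on $d,c_0,\gamma,\eta,k$, such that every node with $m=\#X_v\ge m_0$ has the following properties.*

*(i) The cell $\Omega_v$ contains a ball of radius $c\operatorname{diam}\Omega_v$, and $c\,hm^{1/d}\le\operatorname{diam}\Omega_v\le Chm^{1/d}$.*

*(ii) For $f\in C(\Omega)$, the least squares fit $P_v$ on $X_v$ satisfies*
$$\|f-P_v\|_{L_\infty(\Omega_v)}\le C\min_{P\in\mathcal P}\|f-P\|_{L_\infty(\Omega_v)} .$$

*Proof.* Put $\eta'=\eta(2\gamma)^{-d}/(48d)$. We show by induction down the tree that the cut at each node with $m\ge m_0$ satisfies the hypothesis of Lemma 4.3 for the cells, with constant $\eta'$.

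Suppose this holds above $v$, and write $K=\Omega_v$. By Lemma 4.3, or by assumption at the root, $K$ contains a ball $B(z,\rho)$ with $\rho\ge c\operatorname{diam}K$. Here $c$ depends only on $c_0,\eta',d$. Since
$$m\le(1+2\operatorname{diam}K/q)^d, \tag{4}$$
we can make $h/\rho$ as small as we wish by choosing $m_0$ large.

Let $K^-$ and $K^+$ be the dilates of $K$ about $z$ with factors $1-2h/\rho$ and $1+h/\rho$. Then $K^-+B(0,2h)\subset K$ and $K+B(0,h)\subset K^+$. Every point of $K^-$ is within $h$ of a data point in the interior of $K$, and such a point belongs to $X_v$. So for large $m_0$,
$$m\ge\frac{\operatorname{vol}K}{2\omega_dh^d},\qquad D_v\ge\tfrac12\operatorname{diam}K,\qquad\operatorname{vol}K^+\le2\operatorname{vol}K, \tag{5}$$
where $\omega_d$ is the volume of the unit ball. Estimates (4) and (5) give (i) at $v$.

If $v$ is internal, the width $W$ of $K^+$ in direction $u_v$ is at least $\frac\eta2\operatorname{diam}K$. Each section of $K^+$ normal to $u_v$ has area at most $d\operatorname{vol}K^+/W$, as one sees from the two cones over it.

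Let $\sigma$ be the maximum of $|\lambda_v|$ on the cell of one child. That child has at least $m/3$ points. The open balls of radius $q/2$ about them are disjoint and lie in $K^+$, within a slab of width $\sigma+q$. Hence
$$\frac m3\,\omega_d\Big(\frac q2\Big)^d\le2d\operatorname{vol}K\,\frac{\sigma+q}W .$$
With (5), this gives $\sigma+q\ge2\eta'\operatorname{diam}K$. For large $m_0$ we conclude that $\sigma\ge\eta'\operatorname{diam}K$, which completes the induction.

For (ii), let $P\in\mathcal P$. Equivalence of norms on $\mathcal P$ and (i) give $\max_K|P|\le C\max_{B(z,\rho)}|P|$. By Markov's inequality, $|P|$ is at least half of the latter maximum on a ball of radius $c'\rho$ inside $B(z,\rho)$. For large $m_0$, this ball contains at least $c''(\rho/h)^d\ge c'''m$ points of $X_v$. Thus
$$\max_K|P|^2\le\frac Cm\sum_{X_v}P^2.$$
Least squares fitting is a contraction in $\ell_2(X_v)$, so it is a bounded projection in $L_\infty(K)$. This implies (ii). ∎

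In particular, suppose $N\ge m_0$ and split exactly the nodes with at least $3m_0$ points. For $f\in C^s(\Omega)$ with $s\le k$, the error on all of $\Omega$ is then $\mathcal O(h^s)=\mathcal O(N^{-s/d})$, which is the optimal order. The same bound holds for a forest that averages any selection of such trees.

### 4.5. Complexity analysis

Let $n=d$ and $\mathcal P$ be fixed, with basis functions evaluable in constant time. The farthest point, the median and a least squares fit take linear time per node. So does a uniform fit, which is a linear program in a fixed number of variables [15]. A balanced tree therefore takes $\mathcal O(N\log N)$ operations and $\mathcal O(N)$ storage to build, and $\mathcal O(\log N)$ operations per prediction. Ties on a cut can be broken lexicographically.

The same tree supports the priority search of [6] for a point near a query $y$. Grow it down to singletons. Each node stores $x_a$ and $R_v=|x_b-x_a|$, with $R_v=0$ at leaves. Its key is
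$$\kappa(v)=\max\{\kappa(\text{parent of }v),\ \operatorname{dist}(y,\Omega_v),\ |y-x_a|-R_v\},$$
with the first entry omitted at the root. This is a lower bound for $\operatorname{dist}(y,X_v)$.

Start with a queue containing the root. Repeatedly remove a node $v$ of least key, and update the least distance $b$ found so far using its point $x_a$. Stop if $b\le(1+\epsilon)\kappa(v)$. Otherwise *expand* $v$ by inserting its children.

**Theorem 4.6.** *For $0<\epsilon\le1$ and any balanced farthest-point tree on $X\subset\mathbb R^d$, this search returns a point within distance $(1+\epsilon)\operatorname{dist}(y,X)$ of $y$. It expands at most $C(d,\epsilon)\log^dN$ nodes.*

*Proof.* Removing a leaf always stops the search. At termination, the nearest neighbor therefore lies in the node just removed or in a queued node. This proves correctness.

Let $r$ be the key of the last expanded node, and let $b$ be the distance recorded at that time. Then $b>(1+\epsilon)r$. If $r=0$, replace it by a positive number that keeps this inequality. Keys are removed in nondecreasing order. So every expanded node $v$ has a point $z\in\Omega_v\cap B(y,r)$ and satisfies
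$$(1+\epsilon)r<|y-x_a|\le r+R_v.$$
Hence $R_v>\epsilon r$, and both $x_a$ and $x_b$ lie within $2r+2R_v\le4R_v/\epsilon$ of $z$.

Shrink the segment $[x_a,x_b]$ toward $z$ by the factor $\epsilon r/(4R_v)$. This shows that $K_v=\Omega_v\cap B(y,2r)$ contains a segment of length $\epsilon r/4$ parallel to $u_v$. After scaling by $1/(4r)$, Lemma 4.1 applies to the tree of expanded nodes with $\eta=\epsilon/16$. That tree has at most $C(L+1)^{d-1}$ leaves, and so at most $C(L+1)^d$ nodes. ∎

## 5. Examples

### 5.1. The logarithmic factors are attained

**Theorem 5.1.** *For $L\ge d\ge1$ there is a set $X\subset\mathbb R^d$ of $N=2^L$ points with the following properties. Every farthest-point tree with median cuts, grown down to singletons, has at least $\binom Ld$ nodes in $\mathcal T_{B(0,1)}$. They include an antichain of size $\binom{L-1}{d-1}$. Moreover, with $\mathcal P$ the constants and $\varepsilon<1/2$, there is an $f$ with $J_\varepsilon\le d+1$ for which all these nodes are unresolved.*

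*Proof.* Let $\sigma=1/(dL+1)$. For $0\le m\le L$, let $Y_{0,m}$ be any set of $2^m$ points in $B(0,\sigma/8)$. With radii $10\le R_1\ll R_2\ll\dots\ll R_d$ chosen successively below, define
$$Y_{j,m}=\{R_je_j\}\cup\bigcup_{i=0}^{m-1}\big(Y_{j-1,i}-i\sigma e_j\big),\qquad1\le j\le d.$$
We call $R_je_j$ the *anchor* and the other sets the *layers*. The $j$-th coordinates in layer $i$ are within $\sigma/8$ of $-i\sigma$. So the layers are disjoint and $\#Y_{j,m}=2^m$. Put $X=Y_{d,L}$. It is covered by the unit balls about $0,R_1e_1,\dots,R_de_d$.

The layers of $Y_{j,m}$ lie in a bounded set independent of $R_j$. For large $R_j$ and $m\ge1$, the pair $x_a,x_b$ therefore consists of the anchor and a layer point, whatever $x_a$ is. As $R_j\to\infty$, the normal $u$, oriented toward the anchor, tends to $e_j$.

Take $R_j$ so large that $u\cdot x$ is within $\sigma/4$ of $-i\sigma$ on layer $i$, and exceeds $1$ at the anchor. The last layer holds exactly half of the points. So the median cut splits $Y_{j,m}$ into $Y_{j,m-1}$ and a translate of $Y_{j-1,m-1}$.

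Let $a(j,m)$ count the nodes in the tree of $Y_{j,m}$ that arise in this recursion as translates of $Y_{1,i}$ with $i\ge1$. Then
$$a(1,m)=m,\qquad a(j,0)=0,\qquad a(j,m)=a(j,m-1)+a(j-1,m-1)\quad(j\ge2).$$
Hence $a(d,L)=\binom Ld$. The nodes with $i=1$ form an antichain, and the same recursion shows that there are $\binom{L-1}{d-1}$ of them.

Each counted node meets both $B(0,1)$ and $B(R_1e_1,1)$, so it belongs to $\mathcal T_{B(0,1)}$. Finally, let $f=1$ on $B(R_1e_1,1)$ and $f=0$ elsewhere. It is constant on the data in each of the $d+1$ doubled balls, and it takes both values on each counted node. ∎

Thus the exponents in Theorem 4.1 and Theorem 4.3(i) cannot be lowered, for any way of selecting $x_a$.

### 5.2. The principal direction is not a substitute

Let $a=2^t$ and $b=16a^3$, and consider the planar set
$$X=\Big\{\Big(0,\tfrac{i-1/2}b\Big):1\le i\le b\Big\}\cup\Big\{\Big(1,\tfrac{i-1/2}a\Big):1\le i\le a\Big\}.$$
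Split at the median along the principal axis of the covariance matrix.

Suppose that a node of depth $j<t$ consists of the points whose ordinate lies in a dyadic interval of length $2^{-j}$. By symmetry its scatter matrix is diagonal. The vertical entry is at least $b\,8^{-j}/13$, and the horizontal entry is at most $a2^{-j}$, which is smaller. So the cut bisects the interval.

By induction, depth $t$ has $a\asymp N^{1/3}$ disjoint nodes of diameter at least $1$, all in the unit square. Principal direction trees therefore satisfy no polylogarithmic packing bound.

## 6. Conclusions

Farthest-point splitting needs no assumption on the distribution of the data. In fixed dimension, with median cuts and a fixed local space, it is as sparse as the best cover by overlapping balls up to a factor $\log^dN$, and this factor is sharp. On compact $C^1$ manifolds its cells shrink at the optimal intrinsic rate in the $p$-th mean for $p<d$. On quasi-uniform data in a convex body, its cells with enough points remain shape regular.

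The constants from Lemma 4.1 grow doubly exponentially with $d$, and those for manifolds also depend strongly on the covering number $M$. We have not tried to optimize them. The benchmark is isotropic, so we make no claim about the best anisotropic partitions. In particular, we do not treat greedy splitting that minimizes the error over all cuts, whose convergence rate is listed as open in [16].
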